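# The Price of Locality in Connectivity Control of Robotic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many hops of information mobile robots need in order to keep their Laplacian above a prescribed one, in the semidefinite order, while maximizing a sum of nonnegative concave utilities. We treat one linearized step, with link weights bounded away from zero and a fixed margin in the separation constraints. In the plane, a non-iterative scheme of local convex programs over $n$ hops matches the centralized solution for any number of robots, up to a relative error $O((\log n)^{-2/3})$ in the matrix inequality and $O(1/\log n)$ in the prescribed algebraic connectivity. Under a mild condition on the weighting function, no $n$-hop rule improves either order, and in three dimensions the worst-case error stays bounded away from zero. For networks with regular volume growth and a Poincaré inequality, the error in the algebraic connectivity decays as a power of $n$ in both dimensions. The main tool is a sharp inequality that converts additive into relative error for signed Laplacians in the plane.

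## 1 Introduction

The speed at which a team of robots reaches agreement is governed by the Laplacian of its communication graph, and above all by the algebraic connectivity $\lambda_2$ [1]. Kim and Mesbahi [2] increase $\lambda_2$ through a sequence of centralized Semi-Definite Programs (SDPs). The distributed methods of [3, 4] estimate a global eigenvector, at a cost that grows with the network.

Simonetto, Keviczky and Babuška [5] proposed a different architecture. Each robot solves a small SDP on a multi-hop neighborhood, and the proposed moves are merged once. The guarantee they seek is a matrix inequality: the new Laplacian should dominate the old one. From simulations they conjecture that the neighborhoods need not grow with the team, and they name more general problems with Linear Matrix Inequality (LMI) constraints as a topic for research.

In this paper we determine how well this kind of guarantee can be delivered locally. The difficulty is one of scale. Local programs readily enforce a sparse LMI up to an *additive* error $\mu I$. But $N$ separated robots in $\mathbb R^d$ have $\lambda_2=O(N^{-2/d})$, so a fixed additive error seems to say nothing about a large team. What is needed is a *relative* error.

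The closest earlier results concern sparse semidefinite matrices. Exact decomposition into clique-supported semidefinite pieces characterizes chordal graphs [6, 7]. Blekherman and Shu [8] and Shu [9] prove approximate versions of the dual completion property for special non-chordal classes, with errors that are multiples of the identity. Semidefiniteness of a signed Laplacian has been characterized through effective resistances and Kron reduction [10, 11], which are global quantities. Local schemes also exist for polynomial functions of the spectrum [12]. We know of no earlier relative bound that is uniform over networks of arbitrary size and shape in the plane.

Our first contribution is such a bound. A signed Laplacian $Q$ with bounded weights, on separated points in the plane with links of bounded length, satisfies
$$Q\succeq-\mu I\quad\Longrightarrow\quad Q\succeq-C\,(\log 1/\mu)^{-2/3}\,\mathcal L ,$$
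where $\mathcal L$ is the unweighted Laplacian (Theorem 2). A companion result compares eigenvalues (Theorem 3). Both apply to the output of any method with additive accuracy.

Our second contribution is a distributed solution (Algorithm 1) whose relative error is independent of $N$, under the assumptions of Section 2. It works for all networks in the plane and, as regards eigenvalues, for sufficiently regular networks in space.

Finally, we prove matching lower bounds for all $n$-hop rules. The worst-case error vanishes in the plane and does not vanish in space. The reason is the recurrence of planar lattices and the transience of spatial ones.

Sections 2 and 3 set up the problem and state the main theorem. Section 4 describes the algorithm, Section 5 analyzes it, and Section 6 proves the lower bounds. Section 7 discusses limitations. Two longer proofs are in the appendices.

## 2 Problem Formulation

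Consider robots at $x_1,\dots,x_N\in\mathbb R^d$, $d\in\{2,3\}$, joined by a connected graph. Links may cross. A link $e=ij$ has length $d_e$ and midpoint $z_e$. The communication range is the unit of length.

**Assumption 1.** Every link has $d_e\le1$, and $\|x_i-x_j\|^2\ge\rho_1+\sigma$ for all $i\ne j$, where $\rho_1,\sigma>0$.

Thus degrees are bounded, and a ball of radius $r\ge1$ meets at most $Cr^d$ robots and links.

Real link weights $q_e$ define a *signed Laplacian* $Q$ by
$$Q(f,g)=\sum_{e=ij}q_e\langle f_i-f_j,\,g_i-g_j\rangle,\qquad Q[f]=Q(f,f).$$
We allow $f$ to take values in a real Hilbert space, identifying $\mathbb C$ with $\mathbb R^2$. Matrix inequalities extend to such $f$ coordinatewise. We write $\mathcal L$ for the Laplacian with unit weights.

In one step, robot $i$ chooses a displacement $\delta_i$ in a compact convex set $\mathcal X_i\ni0$ on which $\|\delta_i\|\le\delta_{\max}$. This covers the dynamics, bounded inputs and terminal constraints of [5]. Let $f_w$ be the smooth weighting function, with values in $[0,1]$. As in [2, 5], we linearize, with $c_e=2(x_i-x_j)$:
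$$d_e^2(\delta)=d_e^2+c_e^\top(\delta_i-\delta_j),\qquad w_e(\delta)=f_w(d_e^2)+f_w'(d_e^2)\,c_e^\top(\delta_i-\delta_j).$$
Let $L(\delta)$ be the Laplacian with weights $w_e(\delta)$. The admissible moves form the convex set
$$\mathcal D=\{\delta:\ \delta_i\in\mathcal X_i\text{ for all }i,\ \ d_e^2(\delta)\ge\rho_1\text{ for all }e\}.$$
The required connectivity is specified by a reference Laplacian $\bar L$ with weights $\bar w_e$ on the same links.

**Assumption 2.** All $\bar w_e$, and all $w_e(\delta)$ with $\delta\in\prod_i\mathcal X_i$, lie in $[w_{\min},2]$, where $w_{\min}>0$.

The next assumption is used only for lower bounds. It says that motion can affect some link of usable strength.

**Assumption 3.** We have $\delta_{\max}>0$, and some $d_0$ satisfies $\max\{\rho_1+\sigma,\frac12\}<d_0^2<1$, $f_w(d_0^2)\ge2w_{\min}$ and $f_w'(d_0^2)<0$.

Positive constants $c,C$ may change from line to line. They depend on the fixed parameters above, and never on $N$ or $n$.

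## 3 Centralized Problem

Each robot has a continuous concave utility $U_i:\mathcal X_i\to[0,\infty)$. The centralized problem is
$$\mathbf P:\qquad U^*=\max_{\delta\in\mathcal D}\ U(\delta)=\sum_iU_i(\delta_i)\quad\text{s.t.}\quad L(\delta)\succeq\bar L .$$
The choice $\bar L=L(0)$ is the monotonicity requirement of [5]. The choice $\bar L=\gamma L(0)$ demands an improvement if $\gamma>1$, and limits the deterioration if $\gamma<1$. Corollary 2 treats maximization of the connectivity.

**Remark 1.** The matrix inequality must be imposed explicitly. Theorems 3 and 4 of the report version of [5] infer it from an increase of each local $\lambda_2$, and this inference fails.

Take four collinear robots at rest, forming a path with weights $(3,4,3)/5$. Fix the two ends, and let $f_w(d^2)$ be affine in $d$ over the relevant lengths. With one-hop neighborhoods, each inner robot moves towards equalizing its two links. Symmetric merging gives weights $(3+t,4-2t,3+t)/5$ with $t>0$. Then $\lambda_2$ drops from $2/5$ to
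$$\tfrac15\Big(7-t-\sqrt{(5-t)^2+4t^2}\Big)<\tfrac25 .$$

**Definition 1.** An *$n$-hop rule* computes each $\delta_i$ as an arbitrary function of the data within $n$ hops of robot $i$. The *price of locality* $\varepsilon_d(n)$ is the infimum of the $\varepsilon$ for which one such rule achieves
$$\delta\in\mathcal D,\qquad U(\delta)\ge(1-\varepsilon)U^*,\qquad L(\delta)\succeq(1-\varepsilon)\bar L$$
on every feasible instance of $\mathbf P$ in $\mathbb R^d$ satisfying Assumptions 1–2. The quantity $\varepsilon_d^\lambda(n)$ is defined likewise, with the last condition weakened to $\lambda_2(L(\delta))\ge(1-\varepsilon)\lambda_2(\bar L)$.

**Theorem 1 (Price of locality).** *Under Assumptions 1–3, for all large $n$,*
$$\frac{c}{(\log n)^{2/3}}\le\varepsilon_2(n)\le\frac{C}{(\log n)^{2/3}},\qquad \frac c{\log n}\le\varepsilon_2^\lambda(n)\le\frac C{\log n},\qquad \varepsilon_3(n)\ge\varepsilon_3^\lambda(n)\ge c .$$

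The upper bounds are proved in Theorem 4, and the lower bounds in Section 6.

## 4 Distributed Solution

We retain two features of [5]: bordering robots are held still, and local solutions are merged once. The neighborhoods come from the shifted grids of Hochbaum and Maass [13].

Fix an integer $m\ge3$ large enough that
$$\theta=1-\frac{2\delta_{\max}}{\sigma(m-2)}\ge\frac12 .$$
For $t=1,\dots,m$, cut $\mathbb R^d$ into half-open cubes along the hyperplanes on which some coordinate lies in $tm+m^2\mathbb Z$. Let $h_t(i)$ be the distance from $x_i$ to these hyperplanes. Robot $i$ is *bordering* if $h_t(i)\le1$, and belongs to the *core* if $h_t(i)\ge m$. Each robot is in the core for all but at most $2d$ values of $t$.

A *cell* is a connected component of the subgraph induced by one cube. The local problem of a cell $S$ is
$$\mathbf P_S:\quad\max\sum_{i\in S}U_i(\delta_i)\quad\text{s.t.}\quad
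\begin{cases}\delta_i\in\mathcal X_i,\ \text{ with }\delta_i=0\text{ for bordering }i,\\ d_e^2(\delta)\ge\rho_1\ \text{ for the links of }S,\\ [L(\delta)-\theta\bar L]_{\mathrm{core}(S)}\succeq0,\end{cases}$$
where the bracket denotes a principal submatrix. For linear utilities and polytopic $\mathcal X_i$, this is an SDP.

**Algorithm 1** (for robot $i$).

1. Collect the data of the $m$ cells containing $i$.
2. Solve each $\mathbf P_S$. Take the optimizer of least norm, or zero if $\mathbf P_S$ is infeasible. Call the resulting displacements $\delta_i^1,\dots,\delta_i^m$.
3. Move by $\delta_i=\frac1m\sum_t\delta_i^t$.

A cell is connected and has at most $Cm^{2d}$ robots. With $m=\lfloor cn^{1/(2d)}\rfloor$, Algorithm 1 is therefore an $n$-hop rule.

**Proposition 1.** *Under Assumptions 1–2, Algorithm 1 returns $\delta\in\mathcal D$. If $\mathbf P$ is feasible, then*
$$U(\delta)\ge(1-C/m)U^*,\qquad L(\delta)-\bar L\succeq-(C/m)I .$$

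*Proof.* Both ends of a link between different cells are bordering. Hence each $\delta^t$ lies in $\mathcal D$, and so does their average.

Let $\delta^*$ solve $\mathbf P$. Fix $t$, and put $\zeta_i=\min\{1,(h_t(i)-1)_+/(m-2)\}$ and $\delta_i'=\theta\zeta_i\delta_i^*$. For $e=ij$,
$$d_e^2(\delta')-\rho_1=(1-\theta\zeta_i)(d_e^2-\rho_1)+\theta\zeta_i\big(d_e^2(\delta^*)-\rho_1\big)+\theta(\zeta_i-\zeta_j)c_e^\top\delta_j^* .$$
This is at least $(1-\theta)\sigma-2\delta_{\max}/(m-2)=0$. We have $\zeta=1$ on the core and its neighbors, and $L(\theta\delta^*)\succeq\theta L(\delta^*)\succeq\theta\bar L$. So $\delta'$ is feasible for every $\mathbf P_S$. Concavity and nonnegativity of the utilities give $U(\delta)\ge\theta(1-2d/m)U^*$.

Let $\Pi_t$ be the coordinate projection onto the core of grid $t$. The matrix $\Pi_t(L(\delta^t)-\theta\bar L)\Pi_t$ is block diagonal over the cells, and hence positive semidefinite. Its average over $t$ differs from $L(\delta)-\bar L$ by at most $C/m$ in each entry. The difference has boundedly many nonzero entries per row, so its norm is at most $C/m$. □

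## 5 Properties of the Distributed Solution

Proposition 1 gives only an additive error. We establish two conversions.

- **(C1)** In the plane, additive error implies relative error in the semidefinite order (Theorem 2).
- **(C2)** For eigenvalues the relative error is smaller, and the conversion extends to regular networks in space (Theorem 3).

### 5.1 The matrix inequality

**Theorem 2 (C1).** *Let $d=2$ and let the graph, connected or not, satisfy Assumption 1. Let $Q$ be a signed Laplacian with $|q_e|\le1$, and let $0<\mu\le\frac12$. If $Q\succeq-\mu I$, then*
$$Q\succeq-C(\log1/\mu)^{-2/3}\,\mathcal L .$$

Let $\beta(\mu)$ be the least $\beta\ge0$ such that $Q\succeq-\mu I$ implies $Q\succeq-\beta\mathcal L$ for all these graphs and weights. The function $\beta$ is nondecreasing and at most $1$. We will derive a recursion for it from two lemmas.

The first uses a quadratic partition of unity, as in the IMS localization formula [14]. For $r\ge1$ and $\alpha\in r\mathbb Z^2$, let
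$$\varphi_\alpha(z)=\prod_{k=1}^2\cos\frac{\pi(z_k-\alpha_k)}{2r}\quad\text{if }\|z-\alpha\|_\infty<r,$$
and let $\varphi_\alpha(z)=0$ otherwise. Then $\sum_\alpha\varphi_\alpha^2=1$. Let $Q_\alpha$ have weights $q_e\varphi_\alpha(z_e)^2$, and let $\mathcal L_\alpha$ be the unit Laplacian of the links with $\varphi_\alpha(z_e)>0$. Then $\sum_\alpha Q_\alpha=Q$, and each link occurs in between one and four of the $\mathcal L_\alpha$.

**Lemma 1.** *If $Q\succeq0$ and $|q_e|\le2$, then $Q_\alpha+2\beta(C/r)\mathcal L_\alpha\succeq0$ for every $\alpha$.*

*Proof.* Let $\Phi=\operatorname{diag}(\varphi_\alpha(x_i))$. The entries of $Q_\alpha-\Phi Q\Phi$ are $O(1/r)$, and each row has boundedly many nonzero entries. Hence $Q_\alpha\succeq-(C/r)I$. Apply the definition of $\beta$ to $Q_\alpha/2$ on the graph formed by the links of $\mathcal L_\alpha$. □

The second lemma replaces a test function by one of small norm with almost the same increments. It winds the real line into a coil, a device reminiscent of Nash's spirals [15]. Our coil has a position-dependent radius and stays exactly straight across the few locally largest increments.

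**Lemma 2 (Coiling).** *Let $d=2$, let $s$ be large, and put $T=\lceil(\log s)^{1/3}\rceil$. Let $f$ be real with $\mathcal L[f]=1$, and write $a_e=|f_i-f_j|$. There is a Hilbert-space-valued map $G(z,t)$ on $\mathbb R^2\times\mathbb R$, continuously differentiable in $t$, such that:*

1. *$\|\partial_tG(z,t)-\partial_tG(z',t)\|\le C\|z-z'\|/s$ whenever $\|z-z'\|\le s$;*
2. *$(1-2/T^2)a_e^2\le\|G(z,f_i)-G(z,f_j)\|^2\le a_e^2$ whenever $e=ij$ and $\|z-z_e\|\le s$;*
3. *$\sum_{e=ij}\sup_t\|G(x_i,t)-G(x_j,t)\|^2\le CT/\log s$;*
4. *$\sum_i\sup_t\|G(x_i,t)\|^2\le CTs^6$.*

The proof is in Appendix A. The exponent $2/3$ comes from balancing $T^{-2}$ in item 2 against $T/\log s$ in item 3.

*Proof of Theorem 2.* Let $\mu=s^{-8}$ with $s$ large, and let $r=\sqrt s$. Let $\beta_Q$ be the least nonnegative number with $Q'=Q+\beta_Q\mathcal L\succeq0$. We may suppose $\beta_Q>0$. Then some real $f$ has $\mathcal L[f]=1$ and $Q'[f]=0$. The weights of $Q'$ have modulus at most $2$, so Lemma 1 gives
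$$0\preceq P_\alpha:=Q'_\alpha+\epsilon\mathcal L_\alpha\preceq4\mathcal L_\alpha,\qquad\epsilon:=2\beta(C/r)\le2 .$$

*Step 1: freezing the coil.* Take $G$ from Lemma 2 and set
$$g_i=G(x_i,f_i),\qquad g_i^\alpha=G(\alpha,f_i),\qquad h^\alpha=g-g^\alpha .$$
By item 2 and $Q'[f]=0$,
$$\sum_\alpha Q'_\alpha[g^\alpha]\le4/T^2,\qquad\sum_\alpha\mathcal L_\alpha[g^\alpha]\le4.\tag{1}$$
A link $ij$ of $\mathcal L_\alpha$ has $\|x_i-\alpha\|\le2r$, and
$$h_i^\alpha-h_j^\alpha=G(x_i,f_j)-G(x_j,f_j)+\int_{f_j}^{f_i}\big(\partial_tG(x_i,t)-\partial_tG(\alpha,t)\big)\,dt .$$
Items 1 and 3 therefore give
$$H:=\sum_\alpha\mathcal L_\alpha[h^\alpha]\le C\big(T/\log s+r^2/s^2\big)\le C/T^2.\tag{2}$$
Assign each link to one $\mathcal L_\alpha$ containing it. Item 2 and the triangle inequality then give
$$\mathcal L[g]^{1/2}\ge(1-2/T^2)^{1/2}-\sqrt H\ge\tfrac12 .$$

*Step 2: the cross terms.* Expand
$$Q'[g]=\sum_\alpha\Big(Q'_\alpha[g^\alpha]+2P_\alpha(g^\alpha,h^\alpha)-2\epsilon\mathcal L_\alpha(g^\alpha,h^\alpha)+Q'_\alpha[h^\alpha]\Big).$$
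The forms $P_\alpha$ and $\mathcal L_\alpha$ are semidefinite, so the Cauchy–Schwarz inequality applies to them. By (1) and (2),
$$Q'[g]\le\frac4{T^2}+2\sqrt{\frac4{T^2}+4\epsilon}\,\sqrt{4H}+4\epsilon\sqrt H+2H\le C\Big(\frac1{T^2}+\frac{\sqrt\epsilon}T\Big).$$
The hypothesis and item 4 give $-Q[g]\le\mu\sum_i\|g_i\|^2\le CT/s^2$. Since $\beta_Q\mathcal L[g]=Q'[g]-Q[g]$, we obtain
$$\beta_Q\le C\big(T^{-2}+T^{-1}\sqrt\epsilon\big).$$

*Step 3: induction on scales.* For large $s$ we have $C/r\le s^{-1/4}=\mu^{1/32}$. Put $b(y)=y^{2/3}\beta(e^{-y})$. Taking the supremum over graphs and weights gives constants $y_0,C_0$ such that
$$b(y)\le C_0+C_0\sqrt{b(y/32)}\qquad(y\ge y_0).$$
Choose $B\ge y_0^{2/3}$ with $C_0+C_0\sqrt B\le B$. Then $b\le B$ on $(0,y_0]$, and by induction on every interval $(0,32^ky_0]$. □

One consequence is that sums of local semidefinite increments, on which the analysis in [5] is built, approximately capture every global one.

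**Corollary 1 (Local certificates).** *In the setting of Theorem 2, let $Q\succeq0$ and let $n$ be large. Then $Q+C(\log n)^{-2/3}\mathcal L$ is a sum of positive semidefinite signed Laplacians, each supported on a connected set of at most $n$ robots.*

*Proof.* Apply Lemma 1 with $r=c\sqrt n$, bound $\beta$ by Theorem 2, and split each piece into its connected components. For $C$ large, the remainder has nonnegative weights and splits into single links. □

### 5.2 Eigenvalues

Let $B(i,r)$ be the set of robots within $r$ hops of $i$.

**Definition 2.** A network is *$A$-solid* if, for every $i$ and every integer $r\ge1$ up to its hop diameter, $|B(i,r)|\ge r^d/A$ and
$$\min_{t\in\mathbb R}\sum_{j\in B(i,r)}(f_j-t)^2\le Ar^2\sum_{\text{links }jk\subset B(i,2r)}(f_j-f_k)^2\qquad\text{for all real }f .$$

Lattice squares and cubes are examples, with $A$ independent of their size.

**Theorem 3 (C2).** *Under Assumption 1, let $L,\bar L$ be Laplacians with weights in $[w_{\min},2]$. Suppose $L-\bar L\succeq-\mu I$, where $0<\mu\le\frac12$. Then $\lambda_k(L)\ge(1-\varepsilon)\lambda_k(\bar L)$ for every $k$, with*

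*(a) $\varepsilon=C/\log(1/\mu)$ if $d=2$;*

*(b) $\varepsilon=C_A\mu^{c_A}$ if $d\in\{2,3\}$ and the network is $A$-solid.*

The proof is in Appendix B.

### 5.3 Guarantees for Algorithm 1

**Theorem 4.** *Let Assumptions 1–2 hold, let $\mathbf P$ be feasible, and let $n$ be large. Algorithm 1 returns $\delta\in\mathcal D$ with $U(\delta)\ge(1-Cn^{-1/(2d)})U^*$. If $d=2$, then*
$$L(\delta)\succeq\big(1-C(\log n)^{-2/3}\big)\bar L,\qquad\lambda_k(L(\delta))\ge(1-C/\log n)\,\lambda_k(\bar L)\quad\text{for all }k .$$
*On $A$-solid networks with $d\in\{2,3\}$, the eigenvalue bound holds with the factor $1-C_An^{-c_A}$.*

*Proof.* By Proposition 1 we may take $\mu=C/m$. Apply Theorem 2 to $(L(\delta)-\bar L)/2$ and use $\mathcal L\preceq\bar L/w_{\min}$. Apply Theorem 3 for the eigenvalues. □

**Remark 2 (Exact enforcement).** Suppose $\bar L\preceq(1-\eta)L(0)$, as in connectivity maintenance, and $L(\delta)\succeq(1-\varepsilon)\bar L$ with $\tau=\varepsilon/\eta\le1$. Then
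$$L((1-\tau)\delta)=\tau L(0)+(1-\tau)L(\delta)\succeq(1+\tau\eta-\varepsilon)\bar L=\bar L .$$
The shortened move satisfies the LMI exactly and keeps at least a fraction $1-\tau$ of the utility.

We now turn to maximization. Fix a constant $\kappa>0$ so small that the consensus matrix $W=I-\kappa L(0)$ is always semidefinite and entrywise nonnegative. Put
$$L_K=I-W^K,\qquad\gamma_K=\max\{\gamma:\ L(\delta)\succeq\gamma L_K\text{ for some }\delta\in\mathcal D\}.$$
Here $\kappa\gamma_1$ is the largest factor by which a centralized move can multiply the whole Laplacian. On each network, $L_K$ increases to $I-\mathbf 1\mathbf 1^\top/N$ as $K\to\infty$. Hence $\gamma_K$ decreases to $\max_{\mathcal D}\lambda_2(L(\delta))$, the objective of [2, 5]. In the plane, every fixed level of this hierarchy can be approximated locally.

**Corollary 2 (Maximization).** *Let $d=2$, let Assumptions 1–2 hold, and fix $K$. For large $n$, an $n$-hop rule returns $\delta\in\mathcal D$ with*
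$$L(\delta)\succeq\big(1-C_K(\log n)^{-2/3}\big)\gamma_KL_K .$$

*Proof.* Let each cell with nonempty core maximize $\gamma$, with the LMI of $\mathbf P_S$ replaced by $[L(\delta)-\gamma L_K]_{\mathrm{core}(S)}\succeq0$. Other cells stay still. For $m>K+1$ this uses only data of $S$, and $L_K$ does not couple the cores of different cells.

The move $\delta'$ of Proposition 1 shows that every local value is at least $\theta\gamma_K$. Also $\gamma_K\le C$, because $L_K\succeq\kappa L(0)$. The same averaging argument gives $L(\delta)-\gamma_KL_K\succeq-(C_K/m)I$.

This matrix is a signed Laplacian with bounded weights on the graph joining robots within $K$ hops. After rescaling lengths by $1/K$, Theorem 2 applies to that graph. Its unit Laplacian is at most $C_KL(\delta)$, and the claim follows. □

## 6 The Required Communication Load

We prove the lower bounds of Theorem 1 by the usual method of locally indistinguishable instances [16]. Our instances behave like a compressed beam on weak supports. The robots on the beam cannot see whether the supports are attached to anything.

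Put $\Lambda=\log n$ if $d=2$, and $\Lambda=1$ if $d=3$. We use the standard fact that effective resistances in a lattice cube of side $Z\ge2$ are at most $C\log Z$ for $d=2$, and at most $C$ for $d=3$ [17, Ch. 2].

### 6.1 Two networks

Measure positions in units of $d_0$, and omit third coordinates if $d=2$. Take integers $p\ge1$ and $\ell\ge8$ with
$$\ell^3\ge p\Lambda,\qquad J:=2p\ell\le n .$$
Constants below are independent of $p$ and $\ell$. Put $Y=2n$ and $Z=n^4$. The *open* network has three parts.

- **Beam.** Robots $b_0,\dots,b_J$, with $b_k$ at $(k/2,0,0)$ for even $k$ and at $(k/2,\sqrt3/2,0)$ for odd $k$.
- **Supports.** For each $j=0,\dots,p$, the point $(j\ell,-1,0)$ and all lattice points $(x,-y,z)$ with $2\le y\le Y$, $0\le z\le y$ and
$$j(y-2)/p-2\le x-j\ell\le(j+1)(y-2)/p+2 .$$
- **End blocks.** Two lattice cubes $V_\pm$ with $0\le y,z<Z$. On $V_-$ we have $-Z\le x\le-1$, and on $V_+$ we have $1\le x-p\ell\le Z$.

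The *closed* network also has a *base*: a lattice cube of side $4Y$ directly below the supports, covering all their bottom rows.

All distances are either $1$ or at least $\sqrt2$. By Assumption 3, the pairs within range are exactly those at distance $1$. These are the links, and each has weight $w=f_w(d_0^2)$. Different supports are not adjacent, because $\ell\ge8$. Support $j$ hangs from $b_{2j\ell}$ by one link. The end blocks attach by single links to $b_0$ and $b_J$.

Write $u_k=f(b_k)-f(b_{k-1})$. The form
$$\mathcal B[f]=\sum_{k=1}^{J-1}(u_{k+1}-u_k)^2=\sum_{k=1}^{J-1}\big(2u_k^2+2u_{k+1}^2-(u_k+u_{k+1})^2\big)$$
is a signed Laplacian on the beam with weights in $[-1,4]$. Let $\mathcal F$ be the unit Laplacian of the links with an end in a support or in the base. Set
$$\bar L=L(0)-\tfrac w8(\mathcal B+\mathcal F).$$

Only the robots $b_k$ with $k$ odd can move. Each may rise by $t_k\in[0,t_0]$ and earns utility $t_k$. All other utilities are zero. Rising lowers the two slanted weights at $b_k$ by $c_0t_k$, for a constant $c_0>0$, and decreases no linearized distance. With $t_0=\min\{\delta_{\max},w/(2c_0)\}$, Assumptions 1–2 hold, and
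$$(L(\delta)-\bar L)[f]=\tfrac w8(\mathcal B+\mathcal F)[f]-c_0\sum_{k\text{ odd}}t_k(u_k^2+u_{k+1}^2).\tag{3}$$
The move $\delta=0$ is feasible in both networks.

**Lemma 3.** *In the closed network, $U^*\ge cJ/\ell^2$.*

*Proof.* We use random paths [17]. Choose independent uniform $\xi\in[j/p,(j+1)/p]$ and $\xi'\in[0,1]$. Descend from $b_{2j\ell}$ to the base through the points
$$\big(j\ell+\lfloor\xi(y-2)\rfloor,\ -y,\ \lfloor\xi'(y-2)\rfloor\big),\qquad y=2,\dots,Y+1,$$
moving within a row first and then down. The path stays in support $j$ until it reaches the base.

At depth $y$ it uses at most $C$ links, and any given link there is used with probability at most $C\min\{1,p/y\}y^{2-d}$. The squares of these probabilities sum to at most $Cp\Lambda$. Let $m_j$ be the expected value of $f$ at the endpoint. By Cauchy–Schwarz, $(f(b_{2j\ell})-m_j)^2$ is at most $Cp\Lambda$ times the energy of $f$ on the links meeting support $j$.

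The resistance bound in the base gives $(m_{j+1}-m_j)^2\le C\Lambda\mathcal F[f]$. Hence the differences $\Delta_j=f(b_{2(j+1)\ell})-f(b_{2j\ell})$ satisfy
$$\sum_j\Delta_j^2\le Cp\Lambda\,\mathcal F[f]\le C\ell^3\mathcal F[f].$$
The $2\ell$ increments $u_k$ between supports $j$ and $j+1$ sum to $\Delta_j$. The Poincaré inequality on a path, applied to each such group, yields
$$\sum_ku_k^2\le C\ell^2\mathcal B[f]+\frac1{2\ell}\sum_j\Delta_j^2\le C\ell^2(\mathcal B+\mathcal F)[f].$$
By (3), taking $t_k=c/\ell^2$ for all odd $k$ is feasible. □

### 6.2 Proof of the lower bounds

Consider an $n$-hop rule with error $\varepsilon\le\frac12$, in either sense of Definition 1. The mobile robots have identical $n$-hop data in the two networks. By Lemma 3, the move chosen in the *open* network therefore satisfies
$$\sum_kt_k\ge cJ/\ell^2.\tag{4}$$
We work in the open network from now on.

*The matrix inequality.* Let $f(b_k)=k$, and extend $f$ to each support and end block by its value at the attachment point. Then $\mathcal B[f]=\mathcal F[f]=0$ and $\bar L[f]\le CJ$. Equations (3) and (4) force $\varepsilon\ge c/\ell^2$. Taking $p=1$ and $\ell=\lceil8\Lambda^{1/3}\rceil$ gives $\varepsilon_d(n)\ge c\Lambda^{-2/3}$.

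*The algebraic connectivity.* Let $M=Z^d$ and $\chi=(\mathbf 1_{V_+}-\mathbf 1_{V_-})/M$. For a Laplacian $L$ with weights in $[w_{\min},2]$, define $\mathcal R(L)=\chi^\top L^\dagger\chi$, where $L^\dagger$ is the pseudoinverse. We claim that
$$\mathcal R(L)\le\frac2{M\lambda_2(L)}\le\mathcal R(L)+C.\tag{5}$$
The first inequality follows from $\|\chi\|^2=2/M$ and $\|L^\dagger\|=1/\lambda_2(L)$.

For the second, approximate any $f$ by the element of $\operatorname{span}(\mathbf 1,\chi)$ with the same means on $V_\pm$. The squared error on the blocks is at most $CZ^2\mathcal L[f]$. There are at most $Cn^d$ other robots, and the hop diameter is at most $CZ$. So the total squared error is at most
$$C(Z^2+n^dZ)\mathcal L[f]\le CM\,L[f].$$
It follows that the compression of $L^\dagger$ to $\chi^\perp$ has norm at most $CM$. The norm of a semidefinite matrix is at most the sum of the norms of its two diagonal blocks. This proves (5).

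Now take $f=\bar L^\dagger\chi$. No current enters the supports, so $\mathcal F[f]=0$. On the beam, $f$ is the potential of a unit current from $b_J$ to $b_0$.

Compare it with $f^0(b_k)=k/(5w)$. The beam part of $\bar L$ maps $f^0$ to the vector with entries $-\frac35,-\frac25,\frac25,\frac35$ at $b_0,b_1,b_{J-1},b_J$, and zeros elsewhere. The sources of $f-f^0$ can thus be routed through the two links $b_0b_1$ and $b_{J-1}b_J$. Thomson's principle gives
$$\sum_k\big(u_k-1/(5w)\big)^2\le C .$$
Consequently $\mathcal B[f]\le C$, and the sum in (3) is at least $c\sum_kt_k-C$. By the variational formula for $\mathcal R$ and by (4),
$$\mathcal R(L(\delta))\ge2\chi^\top f-L(\delta)[f]=\mathcal R(\bar L)-(L(\delta)-\bar L)[f]\ge\mathcal R(\bar L)+cJ/\ell^2-C .$$

Choose $\ell=\lceil8\sqrt{k_0\Lambda}\,\rceil$ and $p=k_0\ell$, so that $J/\ell^2=2k_0$. For a large fixed integer $k_0$, (5) gives
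$$\frac2{M\lambda_2(L(\delta))}\ge\frac2{M\lambda_2(\bar L)}+1 .$$
Finally, $\mathcal R(\bar L)\le C(J+\Lambda)\le Ck_0^2\Lambda$. Using (5) again, we get $\lambda_2(\bar L)/\lambda_2(L(\delta))\ge1+c/\Lambda$. Hence $\varepsilon_d^\lambda(n)\ge c/\Lambda$, which completes the proof of Theorem 1. □

Proposition 1 holds in both dimensions. These bounds therefore also show that Theorems 2 and 3(a) are sharp in order, and that for $d=3$ neither holds with any error tending to zero with $\mu$.

## 7 Conclusions

For problem $\mathbf P$ under Assumptions 1–3, the scalability of local optimization depends on the dimension. In the plane, relative accuracy $\varepsilon$ takes $\exp(\Theta(\varepsilon^{-3/2}))$ hops in the worst case for the matrix inequality, and $\exp(\Theta(1/\varepsilon))$ hops for the prescribed $\lambda_2$, uniformly in $N$. In space, no radius independent of $N$ suffices for small $\varepsilon$. On solid networks, a radius polynomial in $1/\varepsilon$ suffices for the eigenvalues.

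The results concern one linearized step, and the performance bounds need the separation margin at that step. The convergence of $\gamma_K$ is stated for each fixed network, so we do not claim that local rules approach the maximum of $\lambda_2$ uniformly in $N$. The lower bounds use a reference $\bar L$ different from $L(0)$. The sharp rates for the special case $\bar L=L(0)$, and the accumulation of errors along trajectories, remain open.

## Appendix A Proof of Lemma 2

*Cutoffs.* We use two versions of the classical logarithmic cutoff:
$$\psi(z)=\min\Big\{1,\Big(2-\frac{\log\|z\|}{\log s}\Big)_+\Big\},\qquad\Psi(z)=\frac1{\log s}\log\Big(1+\frac{s^6}{(s+\|z\|)^2}\Big).$$
The function $\psi$ is $1/s$-Lipschitz, equals $1$ for $\|z\|\le s$, and vanishes for $\|z\|\ge s^2$. In between, $\|\nabla\psi\|=1/(\|z\|\log s)$.

For large $s$ we have $\Psi\ge1$ on $\|z\|\le4s^2$, and $\Psi\le\min\{5,s^6/\|z\|^2\}$ everywhere. Differentiation and the inequality $v/(1+v)\le\log(1+v)$ give
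$$\|\nabla\log\Psi\|\le\frac2s,\qquad\|\nabla\Psi\|\le\frac2{\log s}\min\Big\{\frac1{s+\|z\|},\frac{s^6}{(s+\|z\|)^3}\Big\}.$$
A disc of radius $r\ge1$ meets at most $Cr^2$ robots and links. Summing over dyadic annuli gives, for every $z$,
$$\mathcal L[\psi(x_\cdot-z)]+\mathcal L[\Psi(x_\cdot-z)]\le\frac C{\log s},\qquad\sum_i\Psi(x_i-z)^2\le Cs^6.\tag{A.1}$$
This is the essential use of $d=2$.

*The radius.* Define
$$R(z)=\Big(T\sum_ea_e^2\,\Psi(z-z_e)^2\Big)^{1/2},\qquad R_i=R(x_i).$$
Then $\log R$ is $2/s$-Lipschitz. Since $\sum_ea_e^2=1$, the triangle inequality in $\ell^2$ and (A.1) give
$$\mathcal L[R]\le CT/\log s,\qquad\sum_iR_i^2\le CTs^6.\tag{A.2}$$

*Exceptional links.* Call $e$ *exceptional* if at most $T$ links $e'$, counting $e$ itself, satisfy $a_{e'}\ge a_e$ and $\|z_{e'}-z_e\|\le3s^2$. If $e$ is not exceptional, then
$$R(z)\ge Ta_e\qquad\text{whenever }\|z-z_e\|\le s.\tag{A.3}$$
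Let $X(z)$ be the set of exceptional links with midpoint within $\frac32s^2$ of $z$. Applying the definition to a member with the smallest $a_e$ shows that $|X(z)|\le T$. Cauchy–Schwarz then gives
$$\sum_{e\in X(z)}a_e\le R(z).\tag{A.4}$$

For $e=ij$, let $I_e$ be the interval with endpoints $f_i,f_j$. Set
$$u(z,t)=\max_{e\text{ exceptional}}\psi(z-z_e)\mathbf 1_{I_e}(t),\qquad\vartheta(z,t)=t-\int_{-\infty}^tu(z,\tau)\,d\tau,$$
where an empty maximum is zero. By (A.4), $\int u(z,t)\,dt\le R(z)$.

For $\|z-z'\|\le s$,
$$D(z,z'):=\int|u(z,t)-u(z',t)|\,dt\le\sum_{e\in X(z)}a_e\,|\psi(z-z_e)-\psi(z'-z_e)| .$$
The Lipschitz bound on $\psi$ and (A.4) give the first estimate below. Cauchy–Schwarz, $|X(z)|\le T$ and (A.1) give the second:
$$D(z,z')\le R(z)\frac{\|z-z'\|}s,\qquad\sum_{\text{links }ij}D(x_i,x_j)^2\le\frac{CT}{\log s}.\tag{A.5}$$

*The coil.* Let $\iota=\sqrt{-1}$. For $p\in\mathbb Z$, define
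$$\Gamma_p(z,t)=-\iota2^pe^{\iota\vartheta(z,t)/2^p}+\int_{-\infty}^tu(z,\tau)e^{\iota\vartheta(z,\tau)/2^p}\,d\tau .$$
Then $\partial_t\Gamma_p=e^{\iota\vartheta/2^p}$ and $|\Gamma_p|\le2^p+R(z)$. Since $|\vartheta(z,t)-\vartheta(z',t)|\le D=D(z,z')$,
$$|\Gamma_p(z,t)-\Gamma_p(z',t)|\le\big(2+2^{-p}R(z)\big)D,\qquad|\partial_t\Gamma_p(z,t)-\partial_t\Gamma_p(z',t)|\le2^{-p}D .$$
Let $A_p(R)=\cos\big(\frac\pi2(\log_2R-p)\big)$ if $|\log_2R-p|<1$, and let $A_p(R)=0$ otherwise. Then $\sum_pA_p^2=1$, and the $A_p$ are uniformly Lipschitz in $\log R$. Put
$$G(z,t)=\big(A_p(R(z))\,\Gamma_p(z,t)\big)_{p\in\mathbb Z}.$$

*Verification.* We have $\|G(z,t)\|\le3R(z)$, so (A.2) gives item 4.

If $\|z-z'\|\le s$, only boundedly many indices $p$ are active at $z$ or $z'$, and each has $2^p$ comparable to $R(z)$. Therefore
$$\|G(z,t)-G(z',t)\|\le C\big(|R(z)-R(z')|+D\big),$$
$$\|\partial_tG(z,t)-\partial_tG(z',t)\|\le C\big(|\log R(z)-\log R(z')|+D/R(z)\big).$$
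With (A.2) and (A.5), these give items 3 and 1.

The tangent $\partial_tG$ is a unit vector, which gives the upper bound in item 2. For the lower bound, let $\|z-z_e\|\le s$.

- If $e$ is exceptional, then $u(z,\cdot)=1$ on $I_e$. The tangent is constant there, and the chord has length exactly $a_e$.
- Otherwise, every active $p$ has $2^p\ge R(z)/2\ge Ta_e/2$, by (A.3). Any two tangents on $I_e$ differ by at most $2/T$, so their inner product is at least $1-2/T^2$. Integrating over $I_e\times I_e$ gives the bound. □

## Appendix B Proof of Theorem 3

We may assume that $\mu$ is small. Put $s=\lfloor\mu^{-1/20}\rfloor$ and fix $k\ge2$. If $\lambda_k(L)\ge\sqrt\mu$, Weyl's inequality gives $\lambda_k(\bar L)\le(1+\sqrt\mu)\lambda_k(L)$, which suffices.

Otherwise, let $f$ lie in the span of the first $k$ eigenvectors of $L$, with $\mathcal L[f]=1$. Then
$$\|Lf\|^2\le\sqrt\mu\,L[f]\le2s^{-10}.\tag{B.1}$$
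Since $L[f]\ge w_{\min}$, the Courant–Fischer theorem reduces the claim to $\bar L[f]-L[f]\le C\varepsilon$. Write $a_e=|f_i-f_j|$.

*Circular coils.* Let $R_i>0$ satisfy $|\log(R_i/R_j)|\le2/s$ on every link. With $A_p$ as in Appendix A, set
$$g_i=\big(A_p(R_i)\,2^pe^{\iota f_i/2^p}\big)_{p\in\mathbb Z}.$$
Then
$$\|g_i-g_j\|^2=\sum_p4^p\big(A_p(R_i)-A_p(R_j)\big)^2+\sum_pA_p(R_i)A_p(R_j)\,4^{p+1}\sin^2\frac{a_e}{2^{p+1}} .$$
We have $0\le1-\sum_pA_p(R_i)A_p(R_j)\le C/s^2$ and $0\le t^2-\sin^2t\le t^4$. Hence
$$\big|\,\|g_i-g_j\|^2-a_e^2\,\big|\le C\big((R_i-R_j)^2+a_e^2/s^2+a_e^4/R_i^2\big).$$
Testing $L-\bar L\succeq-\mu I$ on $g$ gives
$$\bar L[f]-L[f]\le C\Big(\mu\sum_iR_i^2+\mathcal L[R]+s^{-2}+\sum_{e=ij}\frac{a_e^4}{R_i^2}\Big).\tag{B.2}$$
The last sum will be small because $f$ is almost harmonic.

*Part (a).* Take $R$ from Appendix A with $T=1$. Fix $e=ij$. In the subgraph induced by the robots within distance $2s^2$ of $z_e$, let $S$ be the component containing $e$. Let $L_S$ be its Laplacian with the weights of $L$, and put
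$$E_e=\sum_{e'\subset S}a_{e'}^2,\qquad F_e=\sum_{l\in S}(Lf)_l^2 .$$
Then $a_e^2\le E_e\le R_i^2$.

Let $v$ be the potential in $S$ of a unit current from $i$ to $j$, with $v_j=0$. By the maximum principle, $0\le v\le1/w_{\min}$. Put $\psi_l=\psi(x_l-z_e)$ and $\zeta=1-\psi$. Every link meeting the support of $\psi v$ lies in $S$, so
$$f_i-f_j=L_S(f,v)=\langle Lf,\psi v\rangle+L_S(f,\zeta v).$$
Here $\|\psi v\|^2\le Cs^4$. Since $\zeta_i=\zeta_j=0$, we have $L_S(v,\zeta^2v)=0$. Therefore, by (A.1),
$$L_S[\zeta v]=L_S(v,\zeta^2v)+\sum_{\text{links }ll'\subset S}w_{ll'}v_lv_{l'}(\zeta_l-\zeta_{l'})^2\le C/\log s .$$
Cauchy–Schwarz gives $a_e^2\le CE_e/\log s+Cs^4F_e$, and hence
$$a_e^4/R_i^2\le Ca_e^2/\log s+Cs^4F_e .$$
Each robot occurs in at most $Cs^4$ of the sums $F_e$. By (B.1), the last sum in (B.2) is at most $C/\log s+Cs^{-2}$. The other terms are at most $C/\log s$, by (A.2). This proves (a).

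*Part (b).* Constants may now depend on $A$. If the hop diameter is at most $5s$, Definition 2 gives $\lambda_2(L)\ge c/s^2>\sqrt\mu$, a case already treated. So assume it is larger.

We use the Hölder and mean-value estimates from Moser iteration on graphs [18, 19]. Under volume doubling and the Poincaré inequality, and with weights bounded above and below, there are $\nu\in(0,1)$ and $C$ with the following property. If $Lh=0$ on $B(i,s)$ and $j$ is a neighbor of $i$, then
$$(h_i-h_j)^2\le Cs^{-2\nu}|B(i,s)|^{-1}\sum_{l\in B(i,s)}h_l^2.\tag{B.3}$$
These hypotheses hold by Assumption 1 and Definition 2.

For $e=ij$, take $S=B(i,2s)$ and define $E_e,F_e$ as before. Write $f=h+f^0$, where $f^0$ is supported in $S$ and $Lh=0$ on $S$. Every robot of $S$ is within $Cs$ hops of its complement, so $\|f^0\|^2\le Cs^{d+1}L[f^0]$. Together with $L[f^0]=\langle Lf,f^0\rangle$, this gives $\mathcal L[f^0]\le Cs^4F_e$.

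Apply (B.3) to $h$ minus its mean on $B(i,s)$, and then use Definition 2. We obtain
$$a_e^2\le Cs^{2-d-2\nu}E_e+Cs^4F_e .$$
Now choose
$$R_i^2=s^{2-d-\nu}\sum_{e'}a_{e'}^2\,e^{-2\|x_i-z_{e'}\|/s}.$$
Then $|\log(R_i/R_j)|\le1/s$ on links, and $R_i^2\ge cs^{2-d-\nu}E_e$. As in (A.2), we get $\sum_iR_i^2\le Cs^2$ and $\mathcal L[R]\le Cs^{-\nu}$.

Each robot occurs in at most $Cs^d$ of the sums $F_e$. Using $a_e^2\le E_e$ and (B.1),
$$\sum_{e=ij}a_e^4/R_i^2\le Cs^{-\nu}+Cs^{2d+2+\nu}\|Lf\|^2\le Cs^{-\nu}.$$
Thus the right side of (B.2) is at most $Cs^{-\nu}\le C\mu^{\nu/20}$. This proves (b). □
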